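\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\thetaC}{\ensuremath{\Theta_2^{\mathrm{P}}}}
\newcommand{\nag}{\hat n}
\newcommand{\cmax}{c_{\max}}
\newcommand{\Gfine}{\Gamma_{\mathrm{fine}}}
\newcommand{\Gcoarse}{\Gamma_{\mathrm{coarse}}}

\title{Partitioned Vertex Cover and Dominating Set Games:\\
A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chen, Hatschka, and Simola: core
existence is \thetaC-complete for partitioned vertex cover games and for
partitioned dominating set games, even with four agents, and even with agents
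who own at most nine elements each. Our proof lowers these bounds to three
agents and two elements. It rests on a grid of stars, analyzed by one chain of
inequalities. The same grid shows that core verification in both games is
DP-complete when each agent owns at most two elements.
\end{abstract}

\section{Introduction}

In a \emph{partitioned combinatorial optimization game}, the edges or vertices
of a graph are distributed among agents, and a coalition is evaluated by solving
an optimization problem on the subgraph that it owns. Chen, Hatschka, and
Simola~\cite{CHS} introduced this framework and studied two questions about the
core. \textsc{Core Stability Verification} (CV) asks whether a given allocation
lies in the core. \textsc{Core Stability Existence} (CE) asks whether the core
is non-empty.

Their main result is that CE is \thetaC-complete for minimum vertex cover and
for minimum dominating set. Hardness persists if the number $\nag$ of agents is
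four, and also if the largest number $\cmax$ of elements owned by one agent is
nine~\cite[Theorems 2--4 and 6--8]{CHS}. Most of the work goes into the last
statement. Once a hard instance is split among small agents, exponentially many
coalitions must be kept from blocking. Their proof passes through a variant of
2-SAT with bounded occurrences, replaces vertices by large blocks of copies, and
adds two kinds of cyclic chains. A series of counting claims then extracts a
satisfying assignment from a hypothetical blocking coalition.

We show that there is no need to understand what a coalition can do inside the
hard instance. An \emph{arbitrary} graph with $m\ge1$ edges, together with $2m$
disjoint stars, can be divided among agents of size two so that the core is
non-empty. The reason is just that deleting an edge lowers the vertex cover
number by at most one.

\paragraph{Main Contributions.}
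We prove the results in Table~\ref{tab:results}.
\begin{itemize}
\item[--] \textbf{CE:} One graph, partitioned in two ways, gives
\thetaC-hardness for $\cmax=2$ and for $\nag=3$ (Theorem~\ref{thm:VCCE}). Both
statements transfer to dominating set (Theorem~\ref{thm:DSCE}).
Lemma~\ref{lem:grid} replaces the 2-SAT problem, the blocks, the chains, and
their analysis. For containment, linear programming duality replaces the
ellipsoid method.
\item[--] \textbf{CV:} Lemma~\ref{lem:grid} is itself a DP-hardness reduction
with $\cmax=2$ (Theorems~\ref{thm:VCCV} and~\ref{thm:DSCV}). The four reductions
from \textsc{SAT-UNSAT} in~\cite[Theorems 1 and 5]{CHS} are then not needed.
\end{itemize}
No result of~\cite{CHS} is assumed. We use basic linear programming and the two
hardness results for ordinary vertex cover stated in Section~\ref{sec:classes}.

\begin{table}[t]
\centering
\caption{Parameter values for which hardness is shown. The restrictions on
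$\nag$ and on $\cmax$ are imposed one at a time. Improved values are in bold.}
\label{tab:results}
\medskip
\begin{tabular}{lllcccc}
\toprule
&&& \multicolumn{2}{c}{Chen et al.~\cite{CHS}} & \multicolumn{2}{c}{This paper}\\
Game & Problem & Complexity & $\nag$ & $\cmax$ & $\nag$ & $\cmax$\\
\midrule
Vertex cover & CV & DP-complete & 1 & 7 & 1 & \textbf{2}\\
 & CE & \thetaC-complete & 4 & 9 & \textbf{3} & \textbf{2}\\
Dominating set & CV & DP-complete & 1 & 4 & 1 & \textbf{2}\\
 & CE & \thetaC-complete & 4 & 9 & \textbf{3} & \textbf{2}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
The closest work is~\cite{CHS}, and we keep several of its ideas. These are the
triangle attached to an instance of \textsc{Vertex Cover Membership}, the
merging of agents, the argument for containment in DP, and the plan of deciding
CE by binary search followed by one more query. The passage to dominating set is
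the standard split graph reduction (see Bertossi~\cite{Bertossi}), which Chen et
al.\ already combine with singleton agents who pay nothing. The main new
ingredient is the grid of stars. The grouping into three agents and the layers
in Section~\ref{sec:DS} are smaller additions.

The dual description of games with a non-empty core is due to
Bondareva~\cite{Bondareva} and Shapley~\cite{Shapley}. Greco et al.~\cite{GMPS}
show that an empty core is certified by at most $\nag$ coalitions and derive
coNP upper bounds from this. Our containment proof applies the same principle.

For agents of size one, the two games were studied by Deng et al.~\cite{DIN} and
van Velzen~\cite{Velzen}. Thresholds in the agent size are known for other
partitioned games. For matching games, CE is polynomial-time solvable up to size
two and coNP-hard for size three~\cite{BBKPP}. For permutation games, CV is
coNP-complete from size two on~\cite{BBCJPY}.

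\paragraph{Paper Outline.}
Section~\ref{sec:prelim} contains the definitions and the upper bounds.
Sections~\ref{sec:VC} and~\ref{sec:DS} treat vertex cover and dominating set,
each with verification before existence. Section~\ref{sec:conclusion} discusses
smaller parameter values.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$. Graphs are finite, simple, and undirected. For a
set $F$ of edges, $\tau(F)$ is the least size of a \emph{vertex cover} of $F$,
that is, of a vertex set meeting every edge in $F$. We put $\tau(G)=\tau(E(G))$.
A \emph{dominating set} of $G$ contains each vertex or one of its neighbors, and
$\gamma(G)$ is the least size of such a set.

\subsection{Cooperative Games and Core Stability}

A \emph{game} has a set $N$ of $\nag$ agents and a cost $c(S)\ge0$ for each
\emph{coalition} $S\subseteq N$, with $c(\emptyset)=0$. For an \emph{allocation}
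$\alpha\in\mathbb{R}_{\ge0}^N$, the coalition $S$ pays
$\alpha(S)=\sum_{i\in S}\alpha_i$, and it \emph{blocks} if $\alpha(S)>c(S)$. The
\emph{core} consists of the allocations with $\alpha(N)=c(N)$ that no coalition
blocks. Its members are called \emph{core-stable}. In CV the given allocation is
rational.

\subsection{Partitioned Combinatorial Optimization Games}

\begin{definition}
In a \emph{partitioned vertex cover game}, the edge set of a graph $G$ is
partitioned into non-empty sets $(E_i)_{i\in N}$, and
$c(S)=\tau(\bigcup_{i\in S}E_i)$. In a \emph{partitioned dominating set game},
the vertex set is partitioned into non-empty sets $(V_i)_{i\in N}$, and
$c(S)=\gamma(G[\bigcup_{i\in S}V_i])$.
\end{definition}

A game is given by its partitioned graph. Agent $i$ \emph{owns} $E_i$ or $V_i$,
and $\cmax$ is the largest size of these sets. A \emph{solution for $S$} is a
vertex cover, respectively a dominating set, of the subgraph owned by $S$.

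\subsection{The Classes DP and \thetaC}\label{sec:classes}

A language is in DP if it is the intersection of a language in NP with one in
coNP. It is in \thetaC\ if it can be decided in polynomial time with
logarithmically many queries to an NP oracle. Hardness refers to polynomial-time
many-one reductions. We reduce from the following problems.
\begin{itemize}
\item[--] \textsc{Exact Vertex Cover}: Given a graph $G$ and an integer
$k\ge0$, is $\tau(G)=k$? Passing to the complement graph turns this into
\textsc{Exact Clique}, so it is DP-complete~\cite{PY}.
\item[--] \textsc{Vertex Cover Membership}: Given a graph $G$ and a vertex $v$,
does $v$ lie in some minimum vertex cover of $G$? This is
\thetaC-complete~\cite{HSV}, and it is also the starting point in~\cite{CHS}.
\end{itemize}
Both problems are trivial on edgeless graphs, so we assume that $G$ has an edge.

\subsection{Linear Programming Duality}

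\begin{proposition}\label{prop:upper}
For partitioned vertex cover games and partitioned dominating set games, CV is
in DP and CE is in \thetaC.
\end{proposition}

\begin{proof}
An allocation $\alpha$ is core-stable if and only if $N$ has a solution of size
at most $\alpha(N)$ and no coalition $S$ has a solution of size less than
$\alpha(S)$. The first condition is in NP and the second is in coNP.

For CE, let $S$ range over the non-empty coalitions. By duality,
\[
\max\bigl\{\alpha(N):\alpha\ge0,\ \alpha(S)\le c(S)\ \forall S\bigr\}
=\min\Bigl\{\sum_S\lambda_Sc(S):\lambda\ge0,\
\sum_{S\ni i}\lambda_S\ge1\ \forall i\Bigr\}.
\]
The core is empty exactly when this value is less than $c(N)$. The minimum is
attained at a basic solution. Such a solution has at most $\nag$ non-zero
entries, and by Cramer's rule these are quotients of integers in $[\nag!]$, so
they have polynomial length.

Compute $k=c(N)$ by binary search, with $O(\log|V(G)|)$ queries. Then ask one
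more NP question: are there at most $\nag$ coalitions $S$, with solutions $D_S$
and weights $\lambda_S$ of the above form, such that
$\sum_{S\ni i}\lambda_S\ge1$ for all $i$ and $\sum_S\lambda_S|D_S|<k$? Since
$c(S)$ is the least possible value of $|D_S|$, the answer is yes exactly when
the core is empty.
\end{proof}

\subsection{Structural Observations}

\begin{observation}\label{obs:merge}
If a game has a non-empty core, then so does every game obtained from it by
merging groups of agents into single agents.
\end{observation}

\begin{proof}
Take a core-stable allocation and charge each group the total paid by its
members. Every coalition of groups has the same payment and cost as its union.
\end{proof}

\begin{observation}\label{obs:pad}
Add an agent who owns $d\ge1$ new isolated edges (for vertex cover) or isolated
vertices (for dominating set). The new core consists of the vectors $(\alpha,d)$
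with $\alpha$ in the old core.
\end{observation}

\begin{proof}
The new agent raises the cost of any coalition she joins by exactly $d$, so
these vectors are core-stable. Conversely, in a core-stable allocation she pays
at most $d$ and the old agents pay at most their joint cost $c(N)$. The total is
$c(N)+d$, so both bounds are tight, and the old agents' payments lie in the old
core.
\end{proof}

Hence hardness of CV or CE for one fixed value of $\nag$, or of $\cmax$, implies
hardness for each larger fixed value. In particular, the theorems below cover
the exact values stated in~\cite{CHS}.

\section{Partitioned Vertex Cover Game}\label{sec:VC}

Both reductions use the following construction. A \emph{spoke at $p$} is an edge
joining the vertex $p$ to a new vertex of degree one.

\begin{definition}[Grid game]
Let $G=(V,E)$ have $m\ge1$ edges. Add a \emph{row center} $p_e$ for each
$e\in E$ and a \emph{column center} $q_j$ for each $j\in[m]$. The \emph{grid
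game} of $G$ is the partitioned vertex cover game with the following agents.
\begin{itemize}
\item[--] For $e\in E$, the \emph{edge agent} $a_e$ owns $e$ and a spoke at
$p_e$.
\item[--] For $(e,j)\in E\times[m]$, the \emph{cell agent} $b_{e,j}$ owns a
spoke at $p_e$ and a spoke at $q_j$.
\end{itemize}
For $k\ge0$, the allocation $\alpha^k$ charges $1$ to each edge agent and
$(k+m)/m^2$ to each cell agent.
\end{definition}

Every agent owns two edges. The underlying graph is the disjoint union of $G$
and $2m$ stars, so $c(N)=\tau(G)+2m$.

\begin{lemma}\label{lem:grid}
The allocation $\alpha^k$ is core-stable in the grid game of $G$ if and only if
$k=\tau(G)$.
\end{lemma}

\begin{proof}
We have $\alpha^k(N)=k+2m$, which equals $c(N)$ exactly when $k=\tau(G)$. Let
$k=\tau(G)$. It remains to show that no coalition $S$ blocks.

Put $F=\{e\in E:a_e\in S\}$, and suppose that $S$ owns spokes at exactly $r$ row
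centers and $t$ column centers. Then $|F|\le r$, the coalition has at most $rt$
cell agents, and $c(S)=\tau(F)+r+t$. Put $x=\tau(F)+r-|F|\ge0$. A vertex cover
of $F$ extends to one of $G$ by one vertex per missing edge. Thus
$k\le\tau(F)+m-|F|$, that is, $x+m\ge k+r$. Since $r,t\le m$, we get
\[
c(S)-|F|\;=\;x+t\;\ge\;\frac tm\,(x+m)\;\ge\;\frac tm\,(k+r)
\;\ge\;\frac{rt}{m^2}\,(k+m)\;\ge\;\alpha^k(S)-|F|.\qedhere
\]
\end{proof}

\begin{example}
A triangle with one agent per edge has an empty core: any two agents have cost
$1$, while all three must pay $2$. In its grid game, the three edge agents pay
$1$ each and the nine cell agents pay $5/9$ each. Two edge agents still save one
unit by sharing a vertex. To reach a tight constraint, however, they need all
nine cell agents, and that coalition pays exactly its cost $7$.
\end{example}

\paragraph{Core Verification.}
Lemma~\ref{lem:grid} is already the required reduction.

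\begin{theorem}\label{thm:VCCV}
CV is DP-complete for partitioned vertex cover games, even if $\nag=1$ or
$\cmax=2$.
\end{theorem}

\begin{proof}
Containment is in Proposition~\ref{prop:upper}. Let $(G,k)$ be an instance of
\textsc{Exact Vertex Cover}. For $\nag=1$, give all edges of $G$ to one agent
and charge her $k$. For $\cmax=2$, output the grid game of $G$ and $\alpha^k$.
In both cases the allocation is core-stable exactly when $k=\tau(G)$.
\end{proof}

\paragraph{Core Existence.}
We attach the triangle of~\cite[Theorem 3]{CHS} to the grid game.

\begin{theorem}\label{thm:VCCE}
CE is \thetaC-complete for partitioned vertex cover games, even if $\nag=3$ or
$\cmax=2$.
\end{theorem}

\begin{proof}
Containment is in Proposition~\ref{prop:upper}. Let $(G,v)$ be an instance of
\textsc{Vertex Cover Membership} with $m$ edges. Let $W$ be the set of all edges
in the grid game of $G$, and write $\kappa=\tau(W)=\tau(G)+2m$. Extend the graph
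of the grid game by two vertices $y,z$ and the edges $vy,vz,yz$, and call the
result $H$. We define two games on $H$, both constructible in polynomial time.
\begin{itemize}
\item[--] $\Gfine$ has the agents of the grid game and one more agent for each
of the three new edges. It has $\cmax=2$.
\item[--] $\Gcoarse$ has three agents, who own $E_1=W\cup\{vy\}$, $E_2=\{vz\}$,
and $E_3=\{yz\}$.
\end{itemize}
It suffices to prove that the following are equivalent:
(a)~$v$ lies in a minimum vertex cover of $G$;
(b)~$\Gfine$ has a non-empty core;
(c)~$\Gcoarse$ has a non-empty core.

\smallskip
(a)$\Rightarrow$(b): Extend $\alpha^{\tau(G)}$ by charging $1$ to the owner of
$yz$ and $0$ to the owners of $vy$ and $vz$. Consider a coalition, and let $W'$
be the part of $W$ that it owns. By Lemma~\ref{lem:grid}, it pays at most
$\tau(W')$, plus $1$ if it owns $yz$. Its cost is at least this amount, because
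$yz$ meets no edge of $W$. So no coalition blocks, and in particular the total
payment $\kappa+1$ is at most $\tau(H)$. Equality holds, since $H$ is covered by
$y$, the $2m$ centers, and a minimum vertex cover of $G$ containing $v$.

\smallskip
(b)$\Rightarrow$(c): Apply Observation~\ref{obs:merge}.

\smallskip
(c)$\Rightarrow$(a): One vertex covers any two edges of the triangle. Hence the
coalitions $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$ have costs at most $\kappa+1$,
$\kappa+1$, and $1$. Adding their constraints for a core-stable allocation gives
$2\tau(H)\le2\kappa+3$, so $\tau(H)\le\kappa+1$. A minimum vertex cover $C$ of
$H$ has at least $\tau(G)$ vertices in $G$, at least $2m$ in the stars, and at
least one in $\{y,z\}$. These bounds sum to $\kappa+1$, so all are tight. Thus
$C$ omits $y$ or $z$, which forces $v\in C$, and $C\cap V(G)$ is a minimum
vertex cover of $G$.
\end{proof}

\section{Partitioned Dominating Set Game}\label{sec:DS}

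For a graph $H$ with at least one edge, let $H^*$ be the following graph on the
vertex set $E(H)\cup K$, where $K=V(H)\times[3]$. The set $K$ is a clique, and
the neighbors of $e\in E(H)$ are the vertices $(u,i)$ with $u\in e$. We call
$K_i=V(H)\times\{i\}$ a \emph{layer}.

\begin{lemma}\label{lem:transfer}
Let $\Gamma$ be a partitioned vertex cover game on $H$ with edge sets
$(E_i)_{i\in N}$.
\begin{enumerate}
\item[(i)] Let $\Gamma^*$ be the partitioned dominating set game on $H^*$ in
which $i\in N$ owns $E_i$ and each vertex of $K$ belongs to its own new agent.
Then $\alpha$ is core-stable in $\Gamma$ if and only if $\alpha$, extended by
zeros, is core-stable in $\Gamma^*$. Moreover, $\gamma(H^*)=\tau(H)$.
\item[(ii)] If $N=[3]$, then the partitioned dominating set game on $H^*$ in
which $i$ owns $E_i\cup K_i$ has the same cost function as $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
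For $F\subseteq E(H)$ and $X\subseteq K$, we claim that
\[
\gamma(H^*[F\cup X])\ge\tau(F),\quad
\text{with equality if $F\ne\emptyset$ and $X$ contains a layer.}
\]
Given a dominating set of $H^*[F\cup X]$, replace each $(u,i)$ in it by $u$ and
each $e\in F$ in it by an endpoint of $e$. The result is a vertex cover of $F$,
which proves the inequality. If $F\neq\emptyset$ and $K_i\subseteq X$, take a
minimum vertex cover $C$ of $F$. Then $C\times\{i\}$ dominates $F$ and, being
non-empty, also the clique $X$. This proves the claim.

Statement (ii) and $\gamma(H^*)=\tau(H)$ are cases of equality. For the rest of
(i), let $S\subseteq N$. Adding new agents to $S$ leaves its payment unchanged,
and the resulting coalition costs at least as much in $\Gamma^*$ as $S$ does in
$\Gamma$. The two costs agree if $S\ne\emptyset$ and all new agents are added.
So a blocking coalition exists in one game exactly when one exists in the other,
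and the total costs are equal.
\end{proof}

\paragraph{Core Verification.}
The first part of the lemma carries the grid game over.

\begin{theorem}\label{thm:DSCV}
CV is DP-complete for partitioned dominating set games, even if $\nag=1$ or
$\cmax=2$.
\end{theorem}

\begin{proof}
Containment is in Proposition~\ref{prop:upper}. Let $(G,k)$ be an instance of
\textsc{Exact Vertex Cover}. For $\nag=1$, give all of $G^*$ to one agent and
charge her $k$. For $\cmax=2$, apply Lemma~\ref{lem:transfer}(i) to the grid
game of $G$ and $\alpha^k$. By Lemmas~\ref{lem:grid} and~\ref{lem:transfer},
each allocation is core-stable exactly when $k=\tau(G)$.
\end{proof}

\paragraph{Core Existence.}
The two parts of the lemma match the two partitions of $H$.

\begin{theorem}\label{thm:DSCE}
CE is \thetaC-complete for partitioned dominating set games, even if $\nag=3$ or
$\cmax=2$.
\end{theorem}

\begin{proof}
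Containment is in Proposition~\ref{prop:upper}. We use the games and the
equivalent statements (a)--(c) from the proof of Theorem~\ref{thm:VCCE}. The
game $\Gfine^*$ has $\cmax=2$. Let $\Delta$ be the three-agent game obtained
from $\Gcoarse$ by Lemma~\ref{lem:transfer}(ii). It arises from $\Gfine^*$ by
merging agents. Lemma~\ref{lem:transfer}(i), Observation~\ref{obs:merge}, and
Lemma~\ref{lem:transfer}(ii) give, in this order,
\[
\text{(b)}\;\Longrightarrow\;\Gfine^*\text{ has a non-empty core}
\;\Longrightarrow\;\Delta\text{ has a non-empty core}
\;\Longrightarrow\;\text{(c)}.
\]
So both middle statements are equivalent to (a).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One lemma about a grid of stars yields the hardness of CV and CE for small
agents in both games. The resulting parameter values leave no room for
improvement, in the following sense.

With at most two agents the core is never empty. This is clear for one agent.
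For two, the union of their solutions is a solution for $N$, so
$c(N)\le c(\{1\})+c(\{2\})$. Hence $\alpha_1=\min\{c(\{1\}),c(N)\}$ and
$\alpha_2=c(N)-\alpha_1$ form a core-stable allocation.

For $\cmax=1$, both problems are in NP, by the argument of Deng et
al.~\cite{DIN} and van Velzen~\cite{Velzen}. Identify agents with their
elements. For a vertex $u$, let $B_u$ be the set of edges at $u$, respectively
the closed neighborhood of $u$. Then $c(B_u)\le1$, and every coalition $S$ lies
in a union of $c(S)$ such sets. So an allocation $\alpha$ is unblocked exactly
when $\alpha(B_u)\le1$ for all $u$. For CV, check these inequalities and guess a
solution for $N$ of size at most $\alpha(N)$. For CE, first maximize $\alpha(N)$
over the allocations satisfying them. Therefore none of our four hardness
results extends to $\cmax=1$ unless $\mathrm{NP}=\mathrm{coNP}$.

The stars of the grid game have unbounded degree, so our reductions do not
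settle the case in which both $\cmax$ and the maximum degree are bounded.

\end{document}
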